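# ON THE UNDECIDABILITY OF THE EXTENDED MONOTONICITY CONDITION FOR PARAMETRIC MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Popov's method for the optimal correction of a monotone equation $A(x,y)=0$ requires a second mapping $B$ that makes the pair $(B,A)$ monotone. This requirement is shown to be non-effective already for $A(x,y)=N(y)+xKy$, where $x$ is scalar, $N$ is strictly monotone and cubic, $K$ is skew-symmetric, the coefficients are rational, and $y$ has a fixed, sufficiently large dimension. For such families the existence of $B$ is a $\Pi^0_3$-complete problem, and its existence near the origin is $\Sigma^0_2$-complete. One such family satisfies the assumptions of the method, yet every admissible $B$ outgrows all computable functions. No algorithm can choose the small parameter of the method so as to guarantee a prescribed accuracy on this class, even if the best $B$ is supplied.

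**Keywords:** Monotone operators, extended monotonicity, optimal correction, bilevel variational inequalities, undecidability, lower bounds.

## 1. INTRODUCTION

Let $X,Y$ be reflexive Banach spaces, let $A(x,\cdot):Y\to Y^*$ be monotone for each $x\in X$, and let $\Omega$ consist of those $x$ for which $A(x,y)=0$ is solvable. Given a monotone $F:X\to X^*$, the optimal correction problem is to find $\tilde x\in\operatorname{cl}\Omega$ with

$$\langle F(\tilde x),x-\tilde x\rangle\ge0\quad\forall x\in\operatorname{cl}\Omega. \tag{1}$$

It originates in the theory of improper optimization problems [4]. Popov [8] approximates its solutions by means of the system

$$A(x,y)=0,\qquad \alpha B(x,y)+\beta\Im(x)+F(x)=0, \tag{2}$$

where $\alpha>0$ and $\beta\ge0$ are small and $\Im$ is a duality mapping. The mapping $B$ is not among the data of (1). Its existence is Assumption 1 of [8], the *extended monotonicity condition*:

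$$\langle B(x',y')-B(x,y),x'-x\rangle+\langle A(x',y')-A(x,y),y'-y\rangle\ge0. \tag{3}$$

(The letters $A$ and $B$ are interchanged in the corresponding display of [8]. We use the pairing dictated by (2).) We call such a $B$ a *completion* of $A$.

Assumption 2 of [8] asks that $G_{AB}(x)=\{B(x,y):A(x,y)=0\}$ be maximal monotone and that its domain have interior points. If also $F$ is bounded, demi-continuous and strongly monotone with constant $\mu$, and if $\tilde x\in\Omega$ and $\beta=0$, then [8, Corollary 1] bounds the error of (2) by

$$\alpha\mu^{-1}\min\{\|g\|:g\in G_{AB}(\tilde x)\}. \tag{4}$$

Three improvements suggest themselves: to replace Assumption 1 by an equivalent test on $A$, to construct $B$ whenever it exists, and to bound the constant in (4) in terms of the data. We prove that no algorithm achieves any of them, even for cubic families with one scalar parameter, rational coefficients and a fixed large number of unknowns. We also find the exact level of the first problem in the arithmetical hierarchy. The lower bounds hold for every completion. They concern the method (2), and not other ways of solving (1).

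By contrast, monotonicity of a *given* polynomial pair is decidable [13], though NP-hard for cubic mappings [2]. Undecidability is known for solvability of algebraic differential equations [1], and was recently established for stability of polynomial vector fields [5], [11]. We know of no earlier result of this kind for condition (3).

Several ideas are borrowed. Lemma 1 adapts the chain construction of Rockafellar [10] and the storage functions of Willems [14]. The opposition of loops and subsolutions in Lemma 2 is familiar from Mañé's critical value [3]. Detecting integers by periodic functions goes back to Richardson [9], and writing a metric through squares of differentials to Nash [7].

Section 2 fixes the terminology, and Section 3 gives conditions for a completion to exist. Sections 4 and 5 turn a Diophantine equation into a cubic family. The main theorems are in Section 6.

## 2. DEFINITIONS AND KNOWN FACTS

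From now on $X=\mathbb R$, $Y=\mathbb R^p$ and $\mathbb N=\{1,2,\dots\}$. A completion *on a set* is a real function satisfying (3) on that set; no regularity is required. If no set is named, the whole space is meant.

A *cubic pencil* is a family

$$A(x,y)=N(y)+xKy,$$

where $N$ is a strictly monotone polynomial mapping of degree at most three, $N(0)=0$, $K^T=-K$, and all coefficients are rational. Its only root is $y=0$. Hence $\Omega=\mathbb R$ and $G_{AB}(x)=\{B(x,0)\}$, so every continuous completion satisfies Assumption 2. Equations that are unsolvable for some $x$ are treated in Remark 2.

With a pencil we associate the quadratic differential $g$ and the one-form $\vartheta$ given by

$$g=\langle dN(y),dy\rangle\ge0,\qquad \vartheta=-\langle Ky,dy\rangle .$$

A *loop* is a closed piecewise $C^1$ curve. Its *circulation* is $\oint\vartheta$ and its *length* is $\int\sqrt g$. For a finite list of one-forms $\omega=(\omega_i)$ we put $|\omega|=(\sum\omega_i^2)^{1/2}$. Inequalities between forms are meant for every tangent vector.

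We rely on three known results.

1. (Davis–Putnam–Robinson–Matiyasevich [6].) There are integers $k\ge2$, $D\ge1$ such that, from an index of a recursively enumerable (r.e.) set $E\subset\mathbb N^2$, one can compute $P\in\mathbb Z[t_1,\dots,t_k]$ of degree at most $D$ with
$$E=\{(t_1,t_2):t\in\mathbb Z^k,\ P(t)=0\}.$$
This is the universal Diophantine equation combined with the four-square theorem.

2. (Tarski [13].) The first-order theory of the ordered field $\mathbb R$ is decidable. In particular, cubic pencils can be recognized.

3. ([12, Chapter IV].) The sets defined by $\exists\forall$ and by $\forall\exists\forall$ over decidable relations form the classes $\Sigma_2^0$ and $\Pi_3^0$. If $W_e\subset\mathbb N$ is the $e$-th r.e. set, then $\{e:W_e\text{ is finite}\}$ is $\Sigma_2^0$-complete under many-one reductions. Hence every $\Pi^0_3$ set has the form $\{i:W_{f(i,j)}\text{ is finite for all }j\in\mathbb N\}$ with computable $f$.

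## 3. WHEN A COMPLETION EXISTS

Let $I$ be an open interval, let $0\in U\subset\mathbb R^p$, and let all $A(x,\cdot)$ be monotone on $U$. For points $\xi=(x,y)$ and $\xi'=(x',y')$ of $I\times U$ with $x<x'$, put

$$\Delta(\xi,\xi')=-\frac{\langle A(\xi')-A(\xi),y'-y\rangle}{x'-x}.$$

Then (3) is equivalent to the inequalities $B(\xi')-B(\xi)\ge\Delta(\xi,\xi')$. Let $\Psi(\xi,\xi')$ be the supremum of the sums of $\Delta$ over finite chains in $I\times U$ that lead from $\xi$ to $\xi'$ and have strictly increasing first coordinates.

**Lemma 1.** A completion on $I\times U$ exists if and only if $\Psi((x,0),(x',0))<\infty$ for all $x<x'$ in $I$.

**Proof:** Necessity follows by summation. For sufficiency, take an increasing sequence $x_i$, $i\in\mathbb Z$, tending to the two ends of $I$, and put $\xi_i=(x_i,0)$. Choose numbers $B_i$ with $B_j-B_i\ge\Psi(\xi_i,\xi_j)$ for $i<j$. This can be done in the order $0,1,-1,2,\dots$, since each new number must satisfy finitely many bounds, all on the same side. Define

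$$B(\xi)=\sup_{i:\,x_i<x}\big(B_i+\Psi(\xi_i,\xi)\big).$$

Appending one link to a chain shows that $B(\xi)\le B_j-\Delta(\xi,\xi_j)<\infty$ when $x_j>x$. In the same way $B(\xi')\ge B(\xi)+\Delta(\xi,\xi')$. ♦

**Lemma 2.** Let $A$ be a cubic pencil.

(a) A $C^1$ function $B$ with $\partial_xB\ge0$ and $(d_yB-\vartheta)^2\le4(\partial_xB)\,g$ is a completion.

(b) Let $B$ be a completion on $[x,x+T]\times U$, where $T>0$. If $U$ contains a loop based at $0$ with circulation $a$ and length $L$, then

$$B(x+T,0)-B(x,0)\ge a-L^2/T. \tag{5}$$

**Proof:** (a) The quadratic form of the Jacobian of $(B,A)$ is $\partial_xB\,dx^2+(d_yB-\vartheta)\,dx+g$. By hypothesis it is nonnegative.

(b) Since $K$ is skew-symmetric,

$$\Delta(\xi,\xi')=-\langle Ky,y'-y\rangle-\frac{\langle N(y')-N(y),y'-y\rangle}{x'-x}.$$

Parametrize the loop $\Gamma$ by $[x,x+T]$ and sum over finer and finer partitions. The left side of (5) is then seen to be at least $a-\int g(\dot\Gamma)$. Now reparametrize $\Gamma$, with new time proportional to the primitive of $\sqrt{g(\dot\Gamma)}+\eta$, where $\eta>0$. The integral of $g$ becomes at most $(L+\eta T)^2/T$. Let $\eta\to0$. ♦

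## 4. HOW TO ENCODE A DIOPHANTINE EQUATION

Fix $E$ and $P$ as in Fact 1. Put $M=D+3$, $R_0=k+3$ and

$$\Lambda(\delta)=1+\sup_{(m,n)\in E}\frac m{1+\delta n}\qquad(0\le\delta\le1,\ \ \sup\emptyset=0).$$

Below, $C$ denotes constants that may depend on $P$, but not on the point, the tangent vector or $\delta$.

We use the variables

$$v=(\varepsilon,\tau,\sigma,\zeta,s)\in\mathbb R\times\mathbb R^k\times\mathbb R\times\mathbb C^k\times\mathbb R=\mathbb R^{3k+3}$$

and the polynomial $\hat P=\varepsilon^DP(\tau/\varepsilon)$. Let $\omega$ be the following list of one-forms, a complex form standing for its real and imaginary parts:

$$d\varepsilon,\qquad d\tau_j,\qquad \varepsilon(1+\sigma^2)\,d\zeta_j-8i\tau_j\zeta_j\,d\sigma,$$

$$\sigma(1-\sigma)\,ds,\qquad(\zeta_j-1)\,ds,\qquad\hat P\,ds,\qquad\varepsilon^{M+1}ds .$$

Define two further forms,

$$\omega_*=\varepsilon^M\tau_2\,ds,\qquad\theta=\varepsilon^M\tau_1\sigma\,ds .$$

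The first line of $\omega$ makes $\zeta_j$ rotate through the angle $2\pi\tau_j/\varepsilon$ as $\sigma$ goes from $0$ to $1$. The second line allows $s$ to move cheaply at both ends of this motion only if $\tau/\varepsilon$ is close to an integer root of $P$.

**Lemma 3.** (a) For $(m,n)\in E$ and every small $\varepsilon>0$, the ball $|v|\le R_0$ contains a loop $\gamma$, with constant first coordinate $\varepsilon$, for which

$$\oint_\gamma\theta=m\varepsilon^{M+1},\qquad\int_\gamma|\omega|=2\varepsilon^{M+1},\qquad\int_\gamma|\omega_*|=2n\varepsilon^{M+1}.$$

(b) There is a $C^1$ function $b$ such that on the ball $|v|\le2R_0$ one has $|b|\le C|\varepsilon|$ and, whenever $\Lambda(\delta)<\infty$,

$$|\theta-db|\le C\Lambda(\delta)\,(|\omega|+\delta|\omega_*|).$$

**Proof:** (a) Take an integer root $t$ of $P$ with $(t_1,t_2)=(m,n)$. Put $\tau=\varepsilon t$ and $\zeta_j=\exp(8it_j\arctan\sigma)$, and let $(\sigma,s)$ go counterclockwise round the unit square. On the sides where $s$ is constant, all the forms vanish. On the other two sides $\sigma\in\{0,1\}$ and $\zeta_j=1$, so the only nonzero member of $\omega$ is $\varepsilon^{M+1}ds$. This gives the three integrals. For small $\varepsilon$ we have $|v|^2\le k+3$.

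(b) Write $\mathbf 1=(1,\dots,1)$. Let $\chi:\mathbb C^k\to[0,1]$ be smooth, equal to $0$ on the unit ball and to $1$ outside the open ball of radius $2$. For $\varepsilon\ne0$ put

$$t=\tau/\varepsilon,\qquad\hat\zeta_j=\zeta_j\,e^{-8it_j\arctan\sigma},\qquad h=\chi\big(\varepsilon^{-D}(\hat\zeta-\mathbf 1)\big),\qquad b=\varepsilon^M\tau_1hs .$$

Differentiation gives

$$e^{8it_j\arctan\sigma}d\hat\zeta_j=\frac{\varepsilon(1+\sigma^2)d\zeta_j-8i\tau_j\zeta_jd\sigma}{\varepsilon(1+\sigma^2)}-8i\zeta_j\arctan\sigma\;dt_j .$$

On bounded sets we obtain in turn

$$|d\hat\zeta|\le C\varepsilon^{-2}|\omega|,\qquad|dh|\le C|\varepsilon|^{-D-2}|\omega|,\qquad|d(\varepsilon^M\tau_1h)|\le C|\varepsilon||\omega| .$$

Thus $b$, extended by zero to $\varepsilon=0$, is $C^1$ and satisfies $|b|\le C|\varepsilon|$. At $\varepsilon=0$ both $\theta$ and $db$ vanish. Elsewhere

$$\theta-db=\varepsilon^M\tau_1(\sigma-h)\,ds-s\,d(\varepsilon^M\tau_1h).$$

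With $q=(\sigma^2(1-\sigma)^2+|\zeta-\mathbf 1|^2+\hat P^2)^{1/2}$, it therefore remains to prove

$$|\varepsilon^M\tau_1(\sigma-h)|\le C\Lambda(\delta)\big(q+|\varepsilon|^{M+1}+\delta|\varepsilon^M\tau_2|\big). \tag{6}$$

This is clear if $q\ge|\varepsilon|^M$, or if $|\varepsilon|$ exceeds a fixed positive number. So let $|\varepsilon|$ be small and $q<|\varepsilon|^M$. Then $|\sigma-\sigma_0|\le2q$ for some $\sigma_0\in\{0,1\}$. Since $|t|\le C/|\varepsilon|$,

$$|\hat\zeta_j-e^{-2\pi it_j\sigma_0}|\le|\zeta_j-1|+8|t_j||\sigma-\sigma_0|\le C|\varepsilon|^{D+2}. \tag{7}$$

If $h=\sigma_0$, then $|\sigma-h|\le2q$ and (6) holds. By (7), this is always the case when $\sigma_0=0$.

There remains the case $\sigma_0=1$, $h<1$. Here $|\hat\zeta-\mathbf 1|<2|\varepsilon|^D$, so (7) yields $\bar t\in\mathbb Z^k$ with $|t-\bar t|\le C|\varepsilon|^D$. We have $|P(t)|\le q|\varepsilon|^{-D}<|\varepsilon|^3$, and $|\nabla P|\le C|\varepsilon|^{1-D}$ between $t$ and $\bar t$. Hence $|P(\bar t)|\le C|\varepsilon|<1$, which forces $P(\bar t)=0$.

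Consequently $(m,n)=(\bar t_1,\bar t_2)\in E$, with $|t_1|\le2m$ and $|t_2|\ge n/2$. The left side of (6) is at most $Cm|\varepsilon|^{M+1}$, and the bracket on the right is at least $|\varepsilon|^{M+1}(1+\delta n/2)$. This proves (6). ♦

## 5. PASSAGE TO A CUBIC PENCIL

We first make the coefficients of the forms affine. The construction has a switch $c\in\{0,1\}$: the value $0$ serves the local problem, and the value $1$ the global one.

**Lemma 4.** From $P$ and $c$ one can compute a one-form $\Theta$ with rational linear coefficients and a list $\lambda$ of one-forms with rational affine coefficients. They are defined on a space of variables $w=(u,V)$ whose dimension depends only on $k$ and $D$. With $r=|u|$ and $\rho=\sqrt{1+r^2}$, the following hold.

(a) There is a $C^1$ function $\tilde b$ such that
$$|\Theta-d\tilde b|\le C\Lambda\Big(\frac c{1+r}\Big)|\lambda|$$
wherever this value of $\Lambda$ is finite. If $c=1$, then also $|d\rho|\le C|\lambda|$.

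(b) Let $(m,n)\in E$ and $a>0$. If $c=0$, every neighbourhood of $0$ contains a loop based at $0$ with $\oint\Theta=a$ and $\int|\lambda|\le4a/m$. If $c=1$, there is a sequence of loops based at $0$ with $\oint\Theta\to a$ and $\limsup\int|\lambda|\le4a/m+4n$.

**Proof:** *Construction.* For $u=(u_0,u')\in\mathbb R\times\mathbb R^{3k+3}$, $u\ne0$, put $\Phi(u)=4R_0u_0u'/r^2$. This mapping is even and homogeneous of degree zero, and $|\Phi|\le2R_0$. Over the ball $|v|\le R_0$ it has a smooth right inverse $\iota$ with values in the unit sphere, namely

$$u_0=\Big(\tfrac12+\tfrac12\sqrt{1-|v|^2/(4R_0^2)}\Big)^{1/2},\qquad u'=\frac v{4R_0u_0}.$$

We regard $\varepsilon$ as a function of $u$ through $\Phi$. Consider the forms

$$r^2\Phi^*\theta,\qquad r^2\Phi^*\omega_j,\qquad\varepsilon r\,dr, \tag{8}$$

$$u_i\Phi^*\omega_*,\qquad u_i\,dr/r . \tag{9}$$

Let $\kappa=M+4$. For multi-indices $\nu$ with $|\nu|=2\kappa$, put $\varphi_{\nu j}=r^{-2\kappa}u^\nu du_j$. The forms of Section 4 have coefficients of degree at most $M+2$. So the coefficients of their pull-backs are homogeneous polynomials of degree $2\kappa-1$ divided by $r^{2\kappa}$. Hence each form (9) is a combination of the $\varphi_{\nu j}$ with rational constant coefficients, and each form (8) is a combination with rational coefficients linear in $u$.

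Introduce variables $V_{\nu j}$, and in these combinations replace $\varphi_{\nu j}$ by $dV_{\nu j}$. Let $\Theta$ be the replacement of $r^2\Phi^*\theta$. The list $\lambda$ consists of the replacements of the other forms (8), the replacements of (9) if $c=1$, and the following linking forms $\eta$:

$$u_i\,dV_{\nu'+e_l,j}-u_l\,dV_{\nu'+e_i,j}\quad(|\nu'|=2\kappa-1),\qquad u_i\Big(\sum_\nu c_\nu\,dV_{\nu j}-du_j\Big).$$

Here the $e_i$ are unit multi-indices and $r^{2\kappa}=\sum c_\nu u^\nu$.

Let $u\neq0$, say $u_l\ne0$. If the first linking forms vanish on a vector, then by iteration $dV_{\nu j}=u^\nu\,dV_{2\kappa e_l,j}/u_l^{2\kappa}$ on it. If the second ones vanish too, then $dV=\varphi$. Conversely, $dV=\varphi$ implies $\eta=0$. Thus $\eta$ is an injective linear function of $dV-\varphi$, with a matrix linear in $u$. Compactness of the unit sphere gives

$$r\,|dV-\varphi|\le C|\eta|. \tag{10}$$

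*Proof of (a).* By (10), for $u\ne0$,

$$|\Theta-r^2\Phi^*\theta|+r^2|\Phi^*\omega|+|\varepsilon|\,r|dr|\le C|\lambda| .$$

If $c=1$, then in addition

$$\frac r{1+r}\big(r|\Phi^*\omega_*|+|dr|\big)\le C|\lambda| ,$$

and this implies $|d\rho|\le C|\lambda|$. The function $\tilde b=r^2\,b\circ\Phi$, extended by zero, is $C^1$, and

$$\Theta-d\tilde b=(\Theta-r^2\Phi^*\theta)+r^2\Phi^*(\theta-db)-2(b\circ\Phi)\,r\,dr .$$

Apply Lemma 3(b) with $\delta=c/(1+r)$. At $u=0$ the forms $\Theta$, $d\tilde b$ and $d\rho$ all vanish.

*Proof of (b).* Take $\gamma$ from Lemma 3(a), a radius $r>0$ and $J\in\mathbb N$. In the $u$-space, go along a ray from $0$ to a point of $r\iota(\gamma)$, go $J$ times round $r\iota(\gamma)$, and return along the ray. Then follow the same path with $u$ replaced by $-u$.

Lift this curve by the rule $dV=\varphi$, starting at $V=0$. The forms $\varphi_{\nu j}$ change sign under $u\mapsto-u$, so the second half cancels the increment of $V$ made in the first half. The lift is therefore a loop.

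On this loop $\eta=0$, and every replaced form equals its original. The pull-backs under $\Phi$ vanish on rays and are the same on both halves. Each of the four radial segments contributes at most $\varepsilon r^2/2+cr$ to $\int|\lambda|$. Therefore

$$a_0:=\oint\Theta=2Jmr^2\varepsilon^{M+1},\qquad\int|\lambda|\le\frac{2a_0}m\Big(1+\frac{cn}r\Big)+2\varepsilon r^2+4cr .$$

If $c=1$, take $r=n$, let $\varepsilon\to0$, and choose $J$ so that $a_0\to a$.

If $c=0$, fix $\varepsilon$ and $J\ge\varepsilon^{-M}$. Then $\int|\lambda|\le4a_0/m$, and the whole loop is proportional to $r$. Choose $r$ so that $a/a_0$ is a large integer, and traverse the loop $a/a_0$ times. ♦

Not every quadratic differential has the form $\langle dN,dy\rangle$. The next lemma removes this obstacle by adding variables.

**Lemma 5.** Let $\lambda$ be a list of one-forms in $w$ with rational affine coefficients, and let $\psi(w)$ be the vector of all monomials of degree one and two. One can compute a rational positive definite matrix $H$ and a strictly monotone rational polynomial mapping $N$ of $y=(w,z)$, where $\dim z=\dim\psi$, such that $\deg N\le3$, $N(0)=0$ and

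$$\langle dN,dy\rangle=|\lambda|^2+\langle H(dz-d\psi),dz-d\psi\rangle . \tag{11}$$

**Proof:** For every polynomial $f$,

$$2f\,dw_i\,dw_j=d(fw_i)\,dw_j+d(fw_j)\,dw_i-df\,d(w_iw_j).$$

The coefficients of $|\lambda|^2$ have degree at most two. Hence

$$|\lambda|^2=\langle dN_1,dw\rangle+\langle Q\,d\psi,d\psi\rangle,$$

with $\deg N_1\le3$, $N_1(0)=0$ and a rational symmetric matrix $Q$. For $N_2=(1+4|w|^2)w$, direct calculation gives

$$\langle dN_2,dw\rangle=|dw|^2+2\sum_{i,j}\big(d(w_iw_j)\big)^2+\big(d|w|^2\big)^2=\langle Q_0\,d\psi,d\psi\rangle$$

with a positive definite $Q_0$. Choose an integer $l$ for which $H=lQ_0-Q$ is positive definite, and put

$$N(w,z)=\big(N_1(w)+lN_2(w),\ H(z-2\psi(w))\big).$$

The first component contributes $|\lambda|^2+\langle Hd\psi,d\psi\rangle$ to $\langle dN,dy\rangle$, and the second contributes $\langle H(dz-2d\psi),dz\rangle$. This proves (11), and with it monotonicity.

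Suppose (11) vanishes along a segment with direction $(\dot w,\dot z)$. Then $\psi$ is affine along it, with derivative $\dot z$. The monomials $w_i^2$ force $\dot w=0$, and then $\dot z=0$. So $N$ is strictly monotone. ♦

Call $E\subset\mathbb N^2$ *thin* if, for each $j\in\mathbb N$, it contains only finitely many pairs $(m,n)$ with $n\le jm$.

**Theorem 1.** There are an integer $p$ and an algorithm that turns an index of an r.e. set $E\subset\mathbb N^2$ into two cubic pencils $A_E^0$, $A_E^1$ on $\mathbb R^p$ with the following properties.

(a) If $E$ is finite, $A^0_E$ has a $C^1$ completion. If $E$ is thin, $A_E^1$ has a $C^1$ completion.

(b) Let $T>0$ and let $U$ be a neighbourhood of $0$. Every completion of $A^0_E$ on $[x,x+T]\times U$ satisfies
$$B(x+T,0)-B(x,0)\ge m^2T/64\qquad\text{for all }(m,n)\in E.$$

(c) Every completion of $A^1_E$ satisfies
$$B(T,0)-B(0,0)\ge m^2T/150\qquad\text{for all }(m,n)\in E,\ \ T\ge128n/m .$$

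**Proof:** Take $\Theta=\langle K_1w,dw\rangle$ and $\lambda$ from Lemma 4, and $N$ from Lemma 5. Let $K$ act as $(K_1^T-K_1)/2$ on $w$ and as zero on $z$. This defines $A_E^c$ in a dimension depending only on $k$ and $D$. We have

$$\vartheta=\Theta-\tfrac12d\langle K_1w,w\rangle,\qquad g\ge|\lambda|^2 .$$

(a) Put $b_*=\tilde b-\frac12\langle K_1w,w\rangle$. Lemma 4(a) gives

$$|db_*-\vartheta|\le C\Lambda\Big(\frac c{1+r}\Big)\sqrt g .$$

If $c=0$ and $E$ is finite, then $B=b_*+C^2\Lambda(0)^2x$ is a completion by Lemma 2(a).

Let $c=1$ and let $E$ be thin. Let $m_j$ bound $m$ over the pairs with $n\le jm$. Then $\Lambda(1/(1+r))\le1+m_j+2\rho/j$ for every $j$. The function

$$\ell_0(\rho)=C\inf_j\,(1+m_j+2\rho/j)$$

is concave, nondecreasing and $o(\rho)$ as $\rho\to\infty$. Hence $\ell(\rho)=\int_\rho^{\rho+1}\ell_0$ is a $C^1$ majorant of $\ell_0$, with $\ell'\ge0$ and $\ell'\to0$. Put

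$$B=b_*+x\,\ell(\rho)^2+R(x).$$

Since $|d\rho|\le C\sqrt g$, we obtain

$$\partial_xB=\ell^2+R',\qquad|d_yB-\vartheta|\le\ell\,(1+2C|x|\ell')\sqrt g .$$

Because $\ell'\to0$, the quantity

$$\sup_{\rho\ge1}\ \ell^2\big((1+2C|x|\ell')^2-4\big)$$

is finite, and it is nondecreasing in $|x|$. Choose $R$ so that $R'$ is a continuous nonnegative majorant of this quantity. Then Lemma 2(a) applies.

(b), (c) Lift the loops of Lemma 4(b) by $z=\psi(w)$. They remain loops based at $0$, and those for $c=0$ remain arbitrarily small. Their circulation is $\oint\Theta$, and by (11) their length is $\int|\lambda|$. Take $a=m^2T/32$ in (5).

For $c=0$ we have $L\le mT/8$, so the right side of (5) is at least $m^2T/64$. For $c=1$ and $T\ge128n/m$ we have $\limsup L\le mT/8+4n\le5mT/32$. In the limit the right side of (5) is at least $7m^2T/1024\ge m^2T/150$. ♦

## 6. THE LIMITS OF THE METHOD

Throughout this section $p$ is the integer of Theorem 1.

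**Theorem 2.** Among cubic pencils on $\mathbb R^p$:

(a) those that have a completion form a $\Pi_3^0$-complete set;

(b) those that have a completion on some neighbourhood of $(0,0)$ form a $\Sigma^0_2$-complete set;

(c) no algorithm separates those that have a $C^1$ completion on the whole space from those that have no completion on any neighbourhood of $(0,0)$.

**Proof:** We begin with the upper bounds. Links with $y=y'=0$ have $\Delta=0$. So, by Lemma 1, a completion exists exactly when the following holds: for every $j$ there is an integer $j'$ such that, for every $l$, all chains of $l$ links from $(-j,0)$ to $(j,0)$ have sum at most $j'$. For given $j,j',l$, the last assertion is decidable by Fact 2. This is a $\Pi_3^0$ condition.

Likewise, a local completion exists exactly when, for some $j$ and $j'$, all chains from $(-1/j,0)$ to $(1/j,0)$ with $|y|\le1/j$ have sum at most $j'$. This is a $\Sigma_2^0$ condition.

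For the lower bounds, first take $E=W_e\times\{1\}$. If $W_e$ is finite, then $A_E^0$ has a $C^1$ completion by Theorem 1(a). If $W_e$ is infinite, Theorem 1(b) excludes a completion on every neighbourhood of $(0,0)$. By Fact 3, this proves (b) and (c).

Next, represent a $\Pi_3^0$ set as in Fact 3 and put

$$E_i=\{(m,jm):j\in\mathbb N,\ m\in W_{f(i,j)}\}.$$

If all the sets $W_{f(i,j)}$ are finite, then $E_i$ is thin and $A^1_{E_i}$ has a completion. If one of them is infinite, Theorem 1(c) with $T=128j$ excludes a completion. This proves (a). ♦

Now suppose that a completion is known to exist. The mappings $F(x)=x-j$ satisfy the hypotheses of (4) with $\mu=1$, and the solution of (1) is $\tilde x=j$. For a continuous completion, (4) therefore bounds the error by $\alpha|B(j,0)|$. About $\Im$ we use only that $\Im(x)$ has the sign of $x$.

**Theorem 3.** There is a cubic pencil on $\mathbb R^p$ that has a $C^1$ completion, and so satisfies Assumptions 1 and 2 of [8], while every completion $B$ of it has the following properties.

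(a) For every computable $f:\mathbb N\to\mathbb N$, we have $B(j,0)\ge f(j)$ for all large $j$. In particular, $B$ is not computable.

(b) Let $\alpha_j\in(0,1]$ be a computable sequence of rationals, and let $\beta_j\ge0$ be arbitrary. If $(x_j,0)$ solves (2) with $F(x)=x-j$, $\alpha=\alpha_j$ and $\beta=\beta_j$, then $x_j/j\to0$. Thus the relative error tends to $1$.

**Proof:** Let $f_1,f_2,\dots$ be the standard list of partial computable functions from $\mathbb N$ to $\mathbb N$. Put

$$E=\{(m,jm):\ m=f_i(j)\text{ for some }i\le j\}.$$

This set is r.e. and thin, so $A_E^1$ has a $C^1$ completion.

(a) If $f_i$ is total, Theorem 1(c) gives $B(128j,0)\ge B(0,0)+f_i(j)$ for $j\ge\max\{i,2\}$. Apply this to the computable function

$$j\mapsto j+\max\{f(l):l\le128(j+1)\},$$

and use that $B(\cdot,0)$ is nondecreasing.

(b) The system (2) reads

$$x_j+\beta_j\Im(x_j)+\alpha_jB(x_j,0)=j.$$

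If $x_j<0$, this gives $j\le|B(0,0)|$. Hence $x_j\ge0$ for large $j$. Fix $l\in\mathbb N$ and apply (a) to $f(i)=\max\{\lceil j/\alpha_j\rceil:j\le l(i+1)\}$. We get $B(j/l,0)\ge j/\alpha_j$ for large $j$. For such $j$, the inequality $x_j\ge j/l$ would make the left side of the equation exceed $j$. Thus $0\le x_j<j/l$ for large $j$, and $l$ is arbitrary. ♦

The obstruction persists when the solutions stay bounded and $B$ is needed only near $y=0$. Two upper-level problems are used below, because for a single one the error could be cancelled by adding to $B$ a constant that depends on the answer.

**Theorem 4.** No algorithm, given a cubic pencil on $\mathbb R^p$ that is promised to have a $C^1$ completion, returns a rational $\alpha>0$ with the following property. For some neighbourhood $U$ of $0$, some completion on $\mathbb R\times U$ and some $\beta\ge0$, the systems (2) with $F(x)=x-1$ and $F(x)=x+1$ have solutions $x_+$ and $x_-$ within $1/2$ of the exact solutions $1$ and $-1$.

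**Proof:** Given a Turing machine, let $E=\{(m,1)\}$ if it halts at step $m$, and $E=\emptyset$ if it never halts. An index of $E$ is computable from the machine, and $A^0_E$ has a $C^1$ completion in both cases.

Let $\alpha$ be the output of the supposed algorithm on $A_E^0$. Then $x_+\ge1/2$ and $x_-\le-1/2$. If the machine halts at step $m$, subtraction of the two equations and Theorem 1(b) give

$$2\ge x_+-x_-+\alpha\big(B(x_+,0)-B(x_-,0)\big)\ge1+\alpha m^2/64 .$$

So $m\le8/\sqrt\alpha$, and running the machine for that many steps would decide the halting problem. ♦

**Remark 1.** Degree three is the least possible for pencils. If $\deg N\le2$, the coefficients of $g$ are affine in $y$, and since $g\ge0$ they are constant. If $K\ne0$, take a loop based at $0$ with $a>0$, and take $T>L^2/a$. Dilations of this loop make the right side of (5) unbounded. Hence a completion exists exactly when $K=0$, in which case $B=0$ serves.

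In the local statements, strict monotonicity cannot be replaced by strong monotonicity. If $N$ is strongly monotone with constant $\mu$ on $U$, and $|Ky|\le C$ there, then $B=C^2x/(4\mu)$ is a completion on $\mathbb R\times U$. This also shows that a pencil with $\deg N\le2$ always has a local completion.

**Remark 2.** The examples can be made improper by adding one piecewise linear equation:

$$A^+(x,y,s)=\big(A(x,y),\ \max\{s,0\}-x\big).$$

This system is solvable only for $x\ge0$. If $B$ completes $A$, then $B+s$ completes $A^+$, and it satisfies Assumption 2 when $B$ is continuous. Conversely, if $B^+$ completes $A^+$, then $B^+(x,y,0)$ completes $A$. So Theorem 2(a) holds for these families as well.

Moreover, (3) gives $B^+(j,0,j)\ge B^+(j-1,0,0)-j^2$. For the pencil of Theorem 3, the constant in (4) at $\tilde x=j$ therefore again outgrows every computable function, whichever completion of $A^+$ is chosen.

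## REFERENCES

[1] Adler, A., "Some recursively unsolvable problems in analysis", *Proceedings of the American Mathematical Society*, 22 (1969) 523-526.

[2] Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., and Tsitsiklis, J.N., "NP-hardness of deciding convexity of quartic polynomials and related problems", *Mathematical Programming*, 137 (2013) 453-476.

[3] Contreras, G., Iturriaga, R., Paternain, G.P., and Paternain, M., "Lagrangian graphs, minimizing measures and Mañé's critical values", *Geometric and Functional Analysis*, 8 (1998) 788-809.

[4] Eremin, I.I., Mazurov, V.D., and Astafjev, N.N., *Improper Problems of Linear and Convex Programming*, Nauka, Moscow, 1983 (in Russian).

[5] Korda, M., "Lyapunov stability of polynomial vector fields is undecidable", arXiv:2609.22058, 2026.

[6] Matiyasevich, Yu.V., *Hilbert's Tenth Problem*, MIT Press, Cambridge, 1993.

[7] Nash, J., "The imbedding problem for Riemannian manifolds", *Annals of Mathematics*, 63 (1956) 20-63.

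[8] Popov, L.D., "On bilevel variational inequalities arising in the analysis of improper optimization problems", *Yugoslav Journal of Operations Research*, 11 (1) (2001) 3-14.

[9] Richardson, D., "Some undecidable problems involving elementary functions of a real variable", *Journal of Symbolic Logic*, 33 (1968) 514-520.

[10] Rockafellar, R.T., "Characterization of the subdifferentials of convex functions", *Pacific Journal of Mathematics*, 17 (1966) 497-510.

[11] Shevchenko, I.O., Liu, J., and Liu, X., "Global asymptotic stability of homogeneous polynomial vector fields is undecidable", arXiv:2610.12434, 2026.

[12] Soare, R.I., *Recursively Enumerable Sets and Degrees*, Springer, Berlin, 1987.

[13] Tarski, A., *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley, 1951.

[14] Willems, J.C., "Dissipative dynamical systems. Part I: General theory", *Archive for Rational Mechanics and Analysis*, 45 (1972) 321-351.
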